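# A Short Correctness Proof for Answer Set Planning with Domain-Dependent Knowledge, with Two Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Son, Baral, Tran and McIlraith encode planning in the action language $\mathcal B$ as a logic program and extend it with temporal, procedural and HTN-based control knowledge. We give a short proof of their correctness results from one fixpoint lemma. We assume a consistent action theory with a complete initial state, a conjunction of literals as the goal, nonrecursive procedures and nonempty task networks. Static causal laws may be cyclic and actions may be nondeterministic. The theorems for the basic planner and for procedural knowledge are proved as stated. The temporal theorems and the soundness half of the HTN theorem are false for the printed rules. We give counterexamples and prove what holds for those rules. We then prove the full statements after adding a few rules.

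## 1. Introduction and Motivation

In answer set planning, a planning problem is translated into a logic program whose answer sets represent its solutions. Advice about which plans to consider can be supplied as further rules. Son, Baral, Tran and McIlraith [2006], cited below as SBTM, do this for temporal constraints [Bacchus and Kabanza 2000], for procedures in the style of GOLOG [Levesque et al. 1997], and for hierarchical task networks (HTNs). Their main result is the correctness of the planner, with and without this knowledge.

Their proof splits each program repeatedly [Lifschitz and Turner 1994] and treats soundness and completeness separately. For completeness, it builds an answer set layer by layer and verifies closure and minimality.

Our proof rests on one observation: the only positive cycles in the ground programs come from static causal laws, and these stay within a single time point. It follows that the answer sets are the solutions of an explicit system of equations. The equations for states are the definition of the transition function. The equations for formulae and procedures are the definitions of truth and of trace. Both directions can therefore be read off together, with no splitting theorem and no minimality check for individual encodings.

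The results are as follows.

1. In Section 3 we obtain the correctness of the basic planner (SBTM, Theorem 3.2), for the original rules.
2. In Section 4.1 we treat temporal knowledge (SBTM, Theorems 4.9–4.11), with the goal operator applied to literals as in SBTM. These theorems hold for the original rules when **until** and **next** do not occur, and each of the two operators gives a counterexample. With three added rules they hold for all such constraints.
3. In Section 4.2 we obtain the theorem on procedural knowledge (SBTM, Theorem 4.18), for the original rules.
4. In Section 4.3 we treat HTN-based knowledge (SBTM, Theorem 4.22), for nonempty networks. Completeness holds for the original rules and soundness fails. With six added rules both hold.

The proofs are in Appendices A and B and rely on no outside theorem.

Regarding related work, Lifschitz and Turner [1999] relate answer sets to histories in the language $\mathcal C$. Balduccini and Gelfond [2003] verify an encoding with static laws by checking closure and minimality rule by rule. The survey of Son et al. [2023] restates the theorem for the basic planner with an outline of the argument.

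Replacing a program by its completion [Clark 1978] is justified for tight programs by Fages [1994]. Erdem and Lifschitz [2003] and Fandinno et al. [2024] extend this method and apply it to dynamic domains. Cyclic static laws violate tightness, and Dovier et al. [2010] handle them with constraints modelled on loop formulae.

Our Lemma 2.1 keeps those laws as a closure operator and completes the rest. We claim no novelty for it. It is essentially a special case of the module theorem [Oikarinen and Janhunen 2008] and of symmetric splitting [Ferraris et al. 2009]. Its proof uses the unique-fixpoint argument familiar from acyclic programs [Apt and Bezem 1991; Fitting 1994]. Our contribution is the resulting proof for all the encodings at once, and the two corrections.

## 2. Preliminaries and Background

### 2.1 The action language $\mathcal B$

Fix finite sets of fluents and actions. A *literal* is a fluent $f$ or its negation $\neg f$, and $-l$ is the complement of the literal $l$. An *action theory* $(D,\Gamma)$ [Gelfond and Lifschitz 1998] has the following parts, where $P$ is a set of literals:

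- $D$ contains static laws $\mathbf{caused}(P,l)$, dynamic laws $\mathbf{causes}(a,l,P)$ and conditions $\mathbf{executable}(a,P)$.
- $\Gamma$ contains propositions $\mathbf{initially}(l)$.

For a set $s$ of literals, let $C(s)$ be its least superset that contains $l$ whenever it includes $P$, for every static law $\mathbf{caused}(P,l)$. A *state* is a complete and consistent set $s$ with $C(s)=s$. An action $a$ is *executable* in $s$ if $P\subseteq s$ for some $\mathbf{executable}(a,P)$ in $D$. Its *direct effects* are

$$E(a,s)=\{l \mid \mathbf{causes}(a,l,P)\in D \text{ for some } P\subseteq s\}.$$

If $a$ is executable in the state $s$, then, following McCain and Turner [1995],

$$\Phi(a,s)=\{s' \mid s' \text{ is a state and } s'=C(E(a,s)\cup(s\cap s'))\}.$$

Otherwise $\Phi(a,s)=\emptyset$. SBTM leave the closure undefined when it is inconsistent, which gives the same $\Phi$.

The theory is *consistent* if $\{l\mid \mathbf{initially}(l)\in\Gamma\}$ is a state, called the *initial state*, and $\Phi(a,s)\ne\emptyset$ whenever $a$ is executable in a state $s$. All theories below are consistent.

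A *trajectory* is a sequence $s_0a_0s_1\ldots a_{n-1}s_n$ in which $s_0$ is the initial state and $s_{t+1}\in\Phi(a_t,s_t)$ for $t<n$. A *goal* $\Delta$ is a set of literals, read as a conjunction. We take $\Delta$ to be consistent, since otherwise the statements about goals are vacuous. The trajectory *achieves* $\Delta$ if $\Delta\subseteq s_n$.

### 2.2 Logic programs and answer sets

Our logic programs are finite and ground. They have three kinds of rules:

- normal rules $h\leftarrow B^+,\ not\ B^-$;
- constraints $\bot\leftarrow B^+,\ not\ B^-$;
- cardinality rules $1\{h_1,\ldots,h_k\}1\leftarrow B^+$, whose head atoms occur in no other head.

A set $M$ of atoms satisfies a constraint if its body is false in $M$. It satisfies a cardinality rule if the body is false or exactly one $h_i$ is in $M$.

The *reduct* $\Pi^M$ contains $h\leftarrow B^+$ for each normal rule with $B^-\cap M=\emptyset$. It also contains $h_i\leftarrow B^+$ for each cardinality rule and each $h_i\in M$. The set $M$ is an *answer set* if it satisfies the constraints and cardinality rules and is the least set closed under $\Pi^M$ [Gelfond and Lifschitz 1988; Simons et al. 2002].

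**Lemma 2.1.** Let $K\subseteq\Pi$ be a set of normal rules without $not$. Suppose that the atoms have ranks in $\mathbb N$ such that

- (a) all atoms of any one rule of $K$ have the same rank, and
- (b) in every other normal or cardinality rule, the positive body atoms have lower rank than the head atoms.

Let $T(M)$ be the set of heads of those rules of $(\Pi\setminus K)^M$ whose bodies are included in $M$. Then $M$ is the least set closed under $\Pi^M$ iff $M$ is the closure of $T(M)$ under $K$.

*Proof.* See Appendix B. □

## 3. Answer Set Planning

Fix a length $n$. We present the rules of SBTM in ground form. Predicates that only describe the input, such as $fluent$, $contrary$ and $sequence$, have been evaluated, and expressions serve as their own names. As in the proofs of SBTM, all time arguments lie in $\{0,\ldots,n\}$. We write $holds(P,t)$ for the atoms $holds(l,t)$ with $l\in P$.

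### 3.1 Domain-dependent rules

```
(1)  holds(l,0)    ←                                       initially(l)
(2)  possible(a,t) ← holds(P,t)                            executable(a,P)
(3)  holds(l,t+1)  ← occ(a,t), possible(a,t), holds(P,t)   causes(a,l,P)
(4)  holds(l,t)    ← holds(P,t)                            caused(P,l)
```

### 3.2 Domain-independent rules

```
(5)  occ(a,t)     ← possible(a,t), not nocc(a,t)
(6)  nocc(a,t)    ← occ(b,t)                               b ≠ a
(7)  holds(l,t+1) ← holds(l,t), not holds(−l,t+1)
(8)  ⊥            ← holds(f,t), holds(¬f,t)
```

### 3.3 Goal representation

```
(9)   goal ← holds(Δ,n)
(10)  ⊥    ← not goal
```

### 3.4 Correctness of $\Pi_n$

Let $\Pi_n$ consist of (1)–(10), and put $s_t(M)=\{l\mid holds(l,t)\in M\}$. We say that $M$ *describes* the trajectory $s_0a_0\ldots s_n$ if $s_t(M)=s_t$ for $t\le n$ and $occ(a_t,t)\in M$ for $t<n$.

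**Theorem 3.1.** For a consistent action theory and a goal $\Delta$:

- (i) Every trajectory of length $n$ achieving $\Delta$ is described by an answer set of $\Pi_n$.
- (ii) For every answer set $M$ of $\Pi_n$ there are $k\le n$ and actions $a_t$ with $occ(a_t,t)\in M$ for $t<k$, such that $s_0(M)a_0\ldots a_{k-1}s_k(M)$ is a trajectory achieving $\Delta$. If $k<n$, no action is executable in $s_k(M)$.

*Proof.* See Appendix A.1. □

## 4. Control Knowledge as Constraints

### 4.1 Temporal knowledge

*Temporal constraints* are built from literals $l$ and expressions $\mathbf{goal}(l)$ by **and**, **or**, **negation**, **next**, **always**, **eventually** and **until**. Quantifiers over finite sets abbreviate conjunctions and disjunctions.

Given states $s_0,\ldots,s_n$, put $s_t=s_n$ for $t>n$. Truth at time $t$ is defined as follows, with the usual clauses for the connectives.

- $l$ is true iff $l\in s_t$, and $\mathbf{goal}(l)$ is true iff $l\in\Delta$.
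- $\mathbf{next}(\varphi)$ is true iff $\varphi$ is true at $t+1$.
- $\mathbf{always}(\varphi)$ is true iff $\varphi$ is true at every $u\ge t$.
- $\mathbf{eventually}(\varphi)$ is true iff $\varphi$ is true at some $u\ge t$.
- $\mathbf{until}(\varphi,\psi)$ is true iff, for some $u\ge t$, $\psi$ is true at $u$ and $\varphi$ is true at every $v$ with $t\le v<u$.

The rules of SBTM, instantiated for the subformulae of the given constraints, are these.

```
(11)  hf(l,t)             ← holds(l,t)
(12)  hf(goal(l),t)       ←                              l ∈ Δ
(13)  hf(and(φ,ψ),t)      ← hf(φ,t), hf(ψ,t)
(14)  hf(or(φ1,φ2),t)     ← hf(φi,t)                     i = 1,2
(15)  hf(negation(φ),t)   ← not hf(φ,t)
(16)  hf(always(φ),t)     ← during(φ,t,n)
(17)  hf(eventually(φ),t) ← hf(φ,u)                      t ≤ u
(18)  during(φ,t,t)       ← hf(φ,t)
(19)  during(φ,t,u)       ← hf(φ,t), during(φ,t+1,u)     t < u
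(20)  hf(until(φ,ψ),t)    ← during(φ,t,u), hf(ψ,u)       t ≤ u
(21)  hf(next(φ),t)       ← hf(φ,t+1)                    t < n
```

**Example 4.1.** Take one fluent $f$, initially true, and two actions $a,b$ that are always executable and have no effects. Then $s_t=\{f\}$ for all $t$.

The constraint $\mathbf{until}(\neg f,f)$ is true at 0. Rule (20) cannot derive it, because it requires $\neg f$ at time $u$ itself. Likewise $\mathbf{next}(f)$ is true at $n$, but no rule derives it. So Theorem 4.9 of SBTM fails. With $\Delta=\{f\}$, the first constraint also refutes their Theorems 4.10 and 4.11. □

The *amended* encoding adds three rules.

```
(22)  hf(until(φ,ψ),t) ← hf(ψ,t)
(23)  hf(until(φ,ψ),t) ← during(φ,t,u−1), hf(ψ,u)        t < u
(24)  hf(next(φ),n)    ← hf(φ,n)
```

If neither **until** nor **next** occurs, these rules have no instances. In that case the next two theorems are statements about the original encoding.

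**Theorem 4.2.** Let $s_0,\ldots,s_n$ be states. The program consisting of the facts $holds(l,t)$ for $l\in s_t$ and of (11)–(24) has exactly one answer set. It contains $hf(\varphi,t)$ iff $\varphi$ is true at $t$.

*Proof.* See Appendix A.2. □

For a constraint $\varphi$, let $\Pi^{TLP}_n$ consist of (1)–(24) and $\bot\leftarrow not\ hf(\varphi,0)$.

**Theorem 4.3.** For a consistent action theory, a goal $\Delta$ and a temporal constraint $\varphi$, the amended program $\Pi^{TLP}_n$ has these properties:

- (i) Every trajectory of length $n$ that achieves $\Delta$ and makes $\varphi$ true at 0 is described by an answer set containing $hf(\varphi,0)$.
- (ii) Every answer set $M$ satisfies the conclusion of Theorem 3.1(ii), and $\varphi$ is true at 0 in $s_0(M),\ldots,s_n(M)$.

*Proof.* See Appendix A.2. □

### 4.2 Procedural knowledge

A *program* is built from actions, fluent formulae and **null** by sequence, finite choice, conditionals and while loops. The construct **pick** of SBTM is a finite choice, with the same semantics and the same rule. Their procedures may not depend on themselves, and a call has the same name as its instantiated body. We therefore identify the two, so that a program is a finite expression.

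**Definition 4.4.** Fix a trajectory $s_0a_0\ldots s_n$ and times $t\le u$. A program $q$ *fits* $[t,u]$ under the following conditions.

| $q$ | Condition |
|---|---|
| action $a$ | $u=t+1$ and $a_t=a$ |
| formula $\varphi$ | $u=t$ and $s_t\models\varphi$ |
| **null** | $u=t$ |
| $q_1;q_2$ | $q_1$ fits $[t,v]$ and $q_2$ fits $[v,u]$ for some $v\in[t,u]$ |
| choice among $q_1,\ldots,q_k$ | some $q_i$ fits $[t,u]$ |
| **if** $\varphi$ **then** $q_1$ **else** $q_2$ | $s_t\models\varphi$ and $q_1$ fits $[t,u]$; or $s_t\not\models\varphi$ and $q_2$ fits $[t,u]$ |
| **while** $\varphi$ **do** $q_1$ | $s_t\models\varphi$, $q_1$ fits $[t,v]$ and $q$ fits $[v,u]$ for some $v\in(t,u]$; or $s_t\not\models\varphi$ and $u=t$ |

The trajectory is a *trace* of $p$ if $p$ fits $[0,n]$.

The rules are instantiated for the subprograms of $p$, always with $t\le u$.

```
(25)  trans(a,t,t+1)   ← occ(a,t)
(26)  trans(φ,t,t)     ← hf(φ,t)
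(27)  trans(null,t,t)  ←
(28)  trans(q1;q2,t,u) ← trans(q1,t,v), trans(q2,v,u)     t ≤ v ≤ u

      for a choice q among q1,...,qk:
(29)  trans(q,t,u) ← trans(qi,t,u)

      for q = if φ then q1 else q2:
(30)  trans(q,t,u) ← hf(φ,t), trans(q1,t,u)
(31)  trans(q,t,u) ← not hf(φ,t), trans(q2,t,u)

      for q = while φ do q1:
(32)  trans(q,t,u) ← hf(φ,t), trans(q1,t,v), trans(q,v,u)  t < v ≤ u
(33)  trans(q,t,t) ← not hf(φ,t)
```

Let $\Pi^{Golog}_n$ consist of (1)–(9), (11)–(21), (25)–(33) and $\bot\leftarrow not\ trans(p,0,n)$. This is the original encoding. Its formulae contain no temporal operators, so Example 4.1 does not affect it.

**Theorem 4.5.** For a consistent action theory and a program $p$:

- (i) If $M$ is an answer set of $\Pi^{Golog}_n$ with $occ(a_t,t)\in M$ for all $t<n$, then $s_0(M)a_0\ldots a_{n-1}s_n(M)$ is a trace of $p$.
- (ii) Every trace of $p$ of length $n$ is described by an answer set of $\Pi^{Golog}_n$.

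*Proof.* See Appendix A.3. □

### 4.3 HTN-based knowledge

*General programs* allow one more construct, which may be nested freely with the others. A *network* $q$ has tasks $q_1,\ldots,q_k$, with $k\ge1$, which are general programs. It has ordering constraints $q_i\prec q_j$ and truth constraints $(\varphi,q_i)$, $(q_i,\varphi)$ and $(q_i,\varphi,q_j)$, where $\varphi$ is a fluent formula. A constraint of the last form comes with $q_i\prec q_j$.

**Definition 4.6.** A *schedule* for $q$ on $[t,u]$ assigns times $b_i,e_i\in[t,u]$ to each task. It is *proper* if:

- (P1) $b_i\le e_i$ for all $i$, and the tasks can be listed in an order respecting $\prec$ so that the first begins at $t$, each later one begins where its predecessor ends, and the last ends at $u$.
- (P2) $\varphi$ holds at $b_i$ for each constraint $(\varphi,q_i)$, at $e_i$ for each $(q_i,\varphi)$, and throughout $[e_i,b_j]$ for each $(q_i,\varphi,q_j)$.

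The network *fits* $[t,u]$ if it has a proper schedule in which every $q_i$ fits $[b_i,e_i]$.

This is Definition 4.20 of SBTM, with its indices read according to their verbal explanation of the constraints.

The rules below are given for each network $q$ and each $t\le u$. Every new predicate has the further arguments $q,t,u$, which we suppress. Time variables range over $[t,u]$, and `[i,b,e]` abbreviates `begin(i,b), end(i,e)`.

```
(34)  trans(q,t,u) ← not nok
(35)  1{begin(i,v) : t ≤ v ≤ u}1 ← trans(q,t,u)
(36)  1{end(i,v)   : t ≤ v ≤ u}1 ← trans(q,t,u)
(37)  used(v)     ← [i,b,e]                    b ≤ v ≤ e
(38)  not_used(v) ← not used(v)
(39)  overlap(v)  ← [i,b,e], [j,b',e']         i ≠ j, b < v ≤ e, b' < v ≤ e'
(40)  nok ← [i,b,e], not trans(qi,b,e)         b ≤ e
(41)  nok ← [i,b,e]                            b > e
(42)  nok ← not_used(v)
(43)  nok ← overlap(v)
(44)  nok ← begin(i,b), begin(j,b')            qi ≺ qj, b > b'
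(45)  nok ← begin(i,b), not hf(φ,b)            (φ,qi)
(46)  nok ← end(i,e), not hf(φ,e)              (qi,φ)
(47)  nok ← end(i,e), begin(j,b), not hf(φ,v)  (qi,φ,qj), e < v < b
```

The *original* program $\Pi^{HTN}_n$ is $\Pi^{Golog}_n$ together with (34)–(47).

**Example 4.7.** In the domain of Example 4.1, let $p$ be the network with tasks $a,b$ and no constraints. Every trace of $p$ has length 2.

Take $n=3$ and the action sequence $a,a,b$. Schedule the task $a$ on $[0,1]$ and the task $b$ on $[2,3]$. Every time *point* is used, although the *step* from 1 to 2 belongs to no task. No rule derives $nok$, and by Lemma A.4 an answer set describes this trajectory. So Theorem 4.22(i) of SBTM fails. □

The *amended* program adds six rules. The first two exclude unassigned steps. The others deal with tasks of length zero and with the endpoints in (47).

```
(48)  covered(v) ← [i,b,e]                     b < v ≤ e
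(49)  nok ← not covered(v)                     t < v
(50)  nok ← [i,b,e], [j,b',e']                 i ≠ j, b < e', b' < e
(51)  nok ← end(i,e), begin(j,b)               qi ≺ qj, b < e
(52)  nok ← end(i,e), begin(j,b), not hf(φ,v)  (qi,φ,qj), e ≤ v ≤ b
(53)  nok ←                                    if ≺ has a cycle
```

**Theorem 4.8.** For a consistent action theory and a general program $p$:

- (i) If $M$ is an answer set of the amended $\Pi^{HTN}_n$ with $occ(a_t,t)\in M$ for all $t<n$, then $s_0(M)a_0\ldots a_{n-1}s_n(M)$ is a trace of $p$.
- (ii) For both the original and the amended $\Pi^{HTN}_n$, every trace of $p$ of length $n$ is described by an answer set containing $trans(p,0,n)$.

*Proof.* See Appendix A.4. □

## 5. Conclusion

Once static laws are treated as a closure operator, the correctness of these encodings reduces to comparing equations with definitions. The comparison proves the theorems of SBTM for the basic planner and for procedural knowledge as stated. It also locates the discrepancies in the temporal and HTN rules, whose full correctness theorems hold after amendment. We have not studied the effect of the added rules on solver performance.

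## Appendix A – Proofs

**Lemma A.1.** For each logic program in Sections 3 and 4, a set $M$ is an answer set iff it solves the following *equations*.

- (E1) $s_t(M)$ is the closure, under the program's static rules (4), of the set of literals $l$ such that some other rule for $holds(l,t)$ has a true body.
- (E2) Of the head atoms of a cardinality rule, exactly one is true if the body is true, and none is true otherwise.
- (E3) Any other atom is true iff some rule for it has a true body.
- (E4) No constraint has a true body.

*Proof.* Let $K$ be the set of instances of (4). Assign increasing ranks in the following order.

1. For $t=0,\ldots,n$ in turn: all atoms $holds(\cdot,t)$ at one rank, then $possible(\cdot,t)$, $occ(\cdot,t)$ and $nocc(\cdot,t)$. After these comes $goal$.
2. For each formula $\varphi$, subformulae first: $hf(\varphi,\cdot)$, then $during(\varphi,t,u)$ by increasing $u-t$.
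3. For each program $q$, subprograms first: $trans(q,t,u)$ by increasing $u-t$. For a network these are followed by $begin$, $end$, $used$, $not\_used$, $overlap$, $covered$ and $nok$.

These ranks satisfy (a) and (b) of Lemma 2.1. That lemma gives (E1), (E3), and the condition that a head atom of a cardinality rule is true only if the body is. Satisfaction of the cardinality rules and constraints supplies the rest of (E2), and (E4). □

The rules of Section 4 never have an atom of $\Pi_n$ in the head. We can therefore solve the equations for $\Pi_n$ first, then those for formulae, then those for programs.

### Appendix A.1 – Proof of Theorem 3.1

A *run* is a sequence $s_0,O_0,\ldots,s_n,O_n$ in which $s_0$ is the initial state and each $t$ satisfies one of two conditions:

- $O_t=\{a\}$ for an action $a$ executable in $s_t$, and $s_{t+1}\in\Phi(a,s_t)$ if $t<n$.
- $O_t=\emptyset$, no action is executable in $s_t$, and $s_{t+1}=s_t$ if $t<n$.

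Every trajectory of length $n$ extends to a run, by a choice of $O_n$.

**Lemma A.2.** The solutions $M$ of the equations for (1)–(8) correspond one-to-one to the runs, through $s_t=s_t(M)$ and $O_t=\{a\mid occ(a,t)\in M\}$.

*Proof.* The equations for $possible$ and $nocc$ define these atoms from $s_t$ and $O_t$. After substitution, the remaining equations say that every $s_t$ is consistent and that

$$O_t=\{a\mid a\text{ is executable in }s_t\text{ and }O_t\subseteq\{a\}\},\tag{α}$$

$$s_0=C(\{l\mid\mathbf{initially}(l)\in\Gamma\}),\tag{β}$$

$$s_{t+1}=C\bigl(E_t\cup\{l\in s_t\mid -l\notin s_{t+1}\}\bigr),\qquad E_t=\bigcup_{a\in O_t}E(a,s_t).\tag{γ}$$

Equation (α) says that $O_t$ consists of one executable action, or is empty when there is none. Equation (β) says that $s_0$ is the initial state.

Suppose inductively that $s=s_t$ is a state, and write $s'=s_{t+1}$. A solution $s'$ of (γ) is closed. It is also complete: for each $l\in s$, if $-l\notin s'$ then $l\in s'$. So a consistent solution is a state. Moreover, for any state $s'$ we have $\{l\in s\mid -l\notin s'\}=s\cap s'$. Thus (γ) together with the consistency of $s'$ is equivalent to

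$$s'\text{ is a state and }s'=C(E_t\cup(s\cap s')).$$

For $O_t=\{a\}$, this is the definition of $s'\in\Phi(a,s)$. For $O_t=\emptyset$, it holds when $s'=s$. Conversely, it implies $s'\subseteq C(s)=s$, and hence $s'=s$ because both are states. □

*Proof of Theorem 3.1.* The equations for (9) and (10) add the requirement $\Delta\subseteq s_n$. So the answer sets of $\Pi_n$ correspond to the runs with $\Delta\subseteq s_n$.

For (i), extend the trajectory to a run. For (ii), let $k$ be the first $t<n$ with $O_t=\emptyset$, or $k=n$ if there is none. The run is a trajectory up to $k$. If $k<n$, no action is executable in $s_k$, so the state never changes again. In both cases $s_k=s_n\supseteq\Delta$. □

*Remark.* The theorem is unchanged if the instances of (3) and (7) with $t=n$ are kept. Their equations have the unique solution $s_{n+1}=E_n\cup\{l\in s_n\mid -l\notin E_n\}$. This set is consistent, because $E_n$ is consistent in a consistent theory.

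### Appendix A.2 – Proofs of Theorems 4.2 and 4.3

**Lemma A.3.** Let the $holds$ atoms describe states $s_0,\ldots,s_n$. Then the equations for (11)–(24) have exactly one solution, and in it $hf(\varphi,t)$ is true iff $\varphi$ is true at $t$.

*Proof.* By induction on $u-t$, the equations for (18) and (19) say that $during(\varphi,t,u)$ is true iff $hf(\varphi,v)$ is true for all $v\in[t,u]$. Substitute this into the other equations. Rule (20) can be ignored, since its body implies the body of (22) or (23).

What remains are the truth clauses of Section 4.1, with time quantifiers restricted to $[t,n]$ and with **next** at $n$ referring to $n$. These restrictions change nothing, because all suffixes of the state sequence from $n$ on are identical. The clauses determine $hf$ by recursion on $\varphi$. □

*Proof of the theorems.* Theorem 4.2 is Lemma A.3 combined with Lemma A.1.

For Theorem 4.3, Lemma A.3 extends each answer set of $\Pi_n$ uniquely to the formula atoms. The new constraint keeps exactly the extensions in which $\varphi$ is true at 0. Both parts now follow from Theorem 3.1. □

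### Appendix A.3 – Proof of Theorem 4.5

By Lemma A.2, both parts concern a run with an action at every $t<n$. Fix such a run and its trajectory. Lemma A.3 determines the $hf$ atoms.

With these values substituted, the equation for $trans(q,t,u)$ is the clause for "$q$ fits $[t,u]$" in Definition 4.4. By induction on rank, these equations have exactly one solution, the relation "fits". The constraint $\bot\leftarrow not\ trans(p,0,n)$ is therefore satisfied iff the trajectory is a trace of $p$. □

### Appendix A.4 – Proof of Theorem 4.8

Again fix a run with an action at every $t<n$, and the resulting $hf$ atoms. Fix also one version of $\Pi^{HTN}_n$, original or amended.

A schedule gives values to $begin$ and $end$, and through (E3) to $used$, $not\_used$, $overlap$ and $covered$. Say that it *passes* if no rule for $nok$, other than possibly (40), then has a true body. Define "$q$ *accepts* $[t,u]$" by the same recursion as "fits", with passing schedules in place of proper ones.

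**Lemma A.4.** The run extends to an answer set of $\Pi^{HTN}_n$ iff $p$ accepts $[0,n]$.

*Proof.* Consider a network $q$ and an interval $[t,u]$, and suppose the $trans$ atoms of its tasks are given. The equations for $trans(q,t,u)$ and its auxiliary atoms have exactly the following solutions.

- *$trans(q,t,u)$ is false.* By (E2), all $begin$ and $end$ atoms are false. Then $not\_used(t)$ is true, so $nok$ is true, which agrees with (34). This solution always exists.
- *$trans(q,t,u)$ is true.* By (E2), the $begin$ and $end$ atoms form a schedule. The equation for (34) holds iff this schedule passes and every $trans(q_i,b_i,e_i)$ is true.

For the other constructs, the equations are the clauses of Definition 4.4, which are monotone in the recursively defined relation. By induction on rank, every true atom $trans(q,t,u)$ in a solution therefore has $q$ accepting $[t,u]$. Since an answer set contains $trans(p,0,n)$, this proves "only if".

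For "if", make $trans(q,t,u)$ true exactly when $q$ accepts $[t,u]$. For a network, take the second kind of solution with a witnessing schedule when it accepts, and the first kind otherwise. All equations then hold. □

**Lemma A.5.** In both versions every proper schedule passes. In the amended version every passing schedule is proper.

*Proof.* In a proper schedule, the $k\ge1$ intervals cover every point and every step of $[t,u]$. Of any two tasks, one ends no later than the other begins. The relation $\prec$ is acyclic, and $q_i\prec q_j$ implies $b_i\le e_i\le b_j$. Together with (P2), these facts falsify the bodies of (41)–(47) and (49)–(52), and (53) has no instance.

Now let a schedule pass in the amended version. Rules (45), (46) and (52) give (P2), and (41) gives $b_i\le e_i$. By (53), $\prec$ extends to a linear order. List the tasks by increasing $b_i+e_i$, breaking ties by that order.

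If $q_i\prec q_j$, then $b_i\le e_i\le b_j\le e_j$ by (51). So the list respects $\prec$.

If $q_i$ is listed before $q_j$, then $e_i\le b_j$. Otherwise $b_j<e_i$, and (50) forces $e_j\le b_i$. Adding the two inequalities gives $b_j+e_j<b_i+e_i$, contrary to the order of the list.

Numbering the tasks in list order, we obtain

$$t\le b_1\le e_1\le b_2\le\cdots\le b_k\le e_k\le u.$$

Any of $t<b_1$, $e_i<b_{i+1}$ or $e_k<u$ would leave a step uncovered, which (49) excludes. This is (P1). □

*Proof of Theorem 4.8.* By Lemma A.5 and induction on the recursive definitions, "fits" implies "accepts" in both versions, and the two relations coincide in the amended version. Both parts follow from Lemmas A.2 and A.4. □

## Appendix B – Proof of Lemma 2.1

Fix $M$ and put $Q=(\Pi\setminus K)^M$, so that $\Pi^M=Q\cup K$. For a set $X$ of atoms, take the heads of those rules of $Q$ whose bodies are included in $X$, and let $F(X)$ be their closure under $K$. Let $N$ be the least set closed under $Q\cup K$. We must show that $M=N$ iff $M=F(M)$. It suffices to show that $N$ is the only fixpoint of $F$.

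Since $N$ is closed under $Q\cup K$, we have $F(N)\subseteq N$. The set $F(N)$ is closed under $K$. It is also closed under $Q$, because a body included in $F(N)$ is included in $N$. So $N\subseteq F(N)$, and $N$ is a fixpoint.

By (a) and (b), the atoms of rank $r$ in $F(X)$ depend only on the atoms of rank below $r$ in $X$. By induction on $r$, any two fixpoints of $F$ agree at every rank. □
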